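# Minimax Rates for High-dimensional Sparse Additive Models with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden variables that act on the response and on many covariates bias sparse additive regression. Spectral deconfounding restores consistency, but Scheidegger, Guo and Bühlmann left the optimal rate open. We determine it up to constants in the Gaussian factor model. With $s$ active components of smoothness $\alpha$ and factor strength $\Lambda\gtrsim1+\sqrt{p/n}$, the sum of the squared component errors has minimax order $sn^{-2\alpha/(2\alpha+1)}+s\log p/n+1/\Lambda$. The additive function itself is harder to estimate: confounding multiplies the last two terms by $s$, until they reach constant order. If the requirement on $\Lambda$ is weakened by a factor of order $\log^3n$, consistent estimation becomes impossible. For nonlinear confounders of any dimension, we show that a kernel decorrelation step is minimax optimal for the components, up to logarithmic factors in one term.

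*Keywords:* Additive model; Decorrelation; Dense confounding; Minimax rate; Weak factors.

## 1 Introduction

Large observational data sets are seldom free of unmeasured common causes, such as batch effects or ancestry. A cause that touches many covariates is called a *dense* confounder. It leaves a trace in the design, which can be used to correct the bias. We study how accurately this can be done in the additive model
$$Y=f(X)+G+\varepsilon,\qquad f(X)=\sum_{j=1}^pf_j(X_j),\tag{1}$$
where at most $s$ components are nonzero and the unobserved term $G$ is dependent on $X$. The standard example is the factor model
$$X=\Psi^\top H+E,\qquad G=\psi^\top H,\qquad H\in\mathbb R^q.\tag{2}$$
Its strength is a lower bound $\Lambda$ on the eigenvalues of $\Psi\Psi^\top$. Without confounding, the optimal squared error is $s\rho^2$, where
$$\rho^2=n^{-2\alpha/(2\alpha+1)}+\frac{\log p}{n}$$
(Koltchinskii and Yuan, 2010; Raskutti et al., 2012).

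Most work on dense confounding is parametric. Ćevid et al. (2020) recovered the lasso rate when $\Lambda\asymp p$, using transformations related to the lava estimator (Chernozhukov et al., 2017). Wang and Shah (2025) allowed a nonlinear link and $\Lambda\gtrsim p^{5/6}+p(\log p/n)^{1/6}$. Nava et al. (2026) proposed kernel random effects for nonlinear confounding in boosting.

The closest work is Scheidegger et al. (2025). For Gaussian $(H,E)$ and twice differentiable components, they bounded $\sum_j\|\hat f_j-f_j\|$ by $s^2(\log p/n)^{2/5}$, or by $s^{11/10}(\log p/n)^{2/5}$ with tuning that depends on $s$. They require factors of comparable strength with $\Lambda\gg sp\log p/\sqrt n$. They state that the optimal rate is unknown, and attribute their losses partly to the factor structure and partly to their method.

In this paper we find that rate. In their loss it is $s\rho+\sqrt{s/\Lambda}$, and it is attained once $\Lambda\gtrsim1+\sqrt{p/n}$, with up to a constant times $n$ factors of unequal strength. The extra powers of $s$ and $\log p$ are therefore avoidable for the components. For their sum $f$, a squared error of order $\min(1,s^2\log p/n)$ is unavoidable even if $H$ is observed. We also go beyond (2) and obtain nearly matching bounds for non-Gaussian designs and nonlinear confounding.

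Section 2 sets up the problem. Sections 3 and 4 describe the estimators for factor confounding and general confounding. Section 5 states the results, and Section 6 discusses what remains open. Proofs are in the supplementary material.

We write $\mathbb E_n$ for the average over the $n$ observations in use, $\|u\|^2=\mathbb Eu^2$, $\|u\|_n^2=\mathbb E_nu^2$ and $\langle u,v\rangle_n=\mathbb E_nuv$. Population norms of estimators hold the data fixed. The Euclidean and spectral norms are both $\|\cdot\|_2$. Constants $c,C$ depend only on the parameters $\alpha,\kappa$ introduced below. "With high probability" means with probability tending to one, uniformly over the model, as $\min(n,p)\to\infty$. Finally,
$$K=n^{1/(2\alpha+1)},\qquad \rho_0=\sqrt{\log p/n},\qquad \eta=K\log p\,\log^5n/n.$$

## 2 Confounded Sparse Additive Model

We observe $4n$ independent copies of $(X,Y)$, split into four equal folds. Each $X_j$ is marginally standard normal. The error $\varepsilon\sim\mathcal N(0,\sigma^2)$, with unknown $\sigma\le1$, is independent of the covariates and hidden variables. Fix an integer $\alpha\ge1$ and a constant $\kappa\ge4$.

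Let $\Phi$ be the standard normal distribution function. Let $\mathcal S$ consist of the functions
$$u(x)=bx+h(\Phi(x)),\qquad b\in\mathbb R,\quad h\in W_2^\alpha[0,1],\quad\textstyle\int_0^1h=0,$$
and put $|u|_\alpha=\|h^{(\alpha)}\|_{L_2[0,1]}$. This is the usual Sobolev space on the quantile scale, enlarged to contain the linear model. An *additive function* is a sum $u=\sum_ju_j(X_j)$ with $u_j\in\mathcal S$.

**Condition 1.** Each $f_j$ lies in $\mathcal S$ with $|f_j|_\alpha\le1$, and at most $s$ of them are nonzero.

**Condition 2.** Model (2) holds with independent $H\sim\mathcal N(0,I_q)$ and $E\sim\mathcal N(0,\Omega)$, where
$$\kappa^{-1}I\preceq\Omega\preceq\kappa I,\qquad\Psi\Psi^\top\succeq\Lambda I,\qquad\|\psi\|_2\le1,\qquad1\le q\le c_0n.$$

Here $c_0$ is a small constant. Under Condition 2, centered square integrable components satisfy
$$\sum_j\|u_j\|^2\le\kappa\|u\|^2\tag{3}$$
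(compare Guo and Zhang, 2022). To see this, let $\Sigma=\mathrm{Cov}(X)$ and let $c_m$ collect the $m$th normalized Hermite coefficients. Then $\|u\|^2=\sum_{m\ge1}c_m^\top\Sigma^{\circ m}c_m$. By the Schur product theorem, $\Sigma^{\circ m}-\kappa^{-1}I=(\Sigma-\kappa^{-1}I)\circ\Sigma^{\circ(m-1)}\succeq0$.

An estimator returns centered components $\hat f_j$ with sum $\hat f$. We consider three losses:
$$L_1=\sum_j\|\hat f_j-f_j\|,\qquad L_2=\sum_j\|\hat f_j-f_j\|^2,\qquad L_f=\|\hat f-f\|^2.$$
The minimax risk $\mathcal R(L)$ is the infimum of all $r$ such that some estimator has $\mathrm P(L\le r)\ge0.9$ throughout the model.

Our basic tool is the double penalty of Koltchinskii and Yuan (2010),
$$N(u)=\sum_j\big(\|u_j\|+K^{-\alpha}|u_j|_\alpha\big).$$
For a response $y$, an $n\times n$ matrix $F$ and a closed subspace $\mathcal V\subseteq\mathcal S$, let $\mathrm{Fit}(y,F,\mathcal V,\lambda)$ solve the convex problem
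$$\min_{u_1,\dots,u_p\in\mathcal V}\ \tfrac12\|F(y-u)\|_n^2+\lambda N(u).$$

## 3 Two-fold Decorrelation Algorithm

Write $f_j(x)=\beta_jx+g_j(x)$, where $g_j$ belongs to $\mathcal S_0=\{u\in\mathcal S:\mathbb EX_1u(X_1)=0\}$. The sum $g=\sum_jg_j$ is uncorrelated with every variable that is jointly Gaussian with $X$, including $G$. It can therefore be estimated once a rough fit has reduced the variance of the linear part.

The linear part requires information about $H$. Principal components measure $H$ with an error that need not vanish when $\Lambda\asymp\sqrt{p/n}$. However, components learned on two different folds have almost uncorrelated errors. We use one set as an instrument for the other, as in proximal causal inference (Miao et al., 2018), and finish with a Dantzig selector (Candès and Tao, 2007).

**Algorithm 1.** Let $C_1,C_2$ be large constants, chosen in this order.

1. On fold 1, compute $\tilde f=\mathrm{Fit}(Y,I,\mathcal S,\sqrt\eta)$ and set $\tilde\beta_j=\mathbb EX_j\tilde f_j(X_j)$.
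2. On fold 2, compute $\hat g=\mathrm{Fit}(Y-\tilde\beta^\top X,I,\mathcal S_0,C_1\rho)$.
3. For $i=1,2$, let $\mathbf X_i$ be the design matrix of fold $i$. Let $U_i$ contain the orthonormal eigenvectors of $\mathbf X_i\mathbf X_i^\top$ whose eigenvalues exceed the smallest one by more than $n\Lambda/4$. Define $W=U_1^\top\mathbf X_1X$ and $Z=U_2^\top\mathbf X_2X$.
4. On fold 3, compute $\Pi=\mathbb E_n[XW^\top]\,\mathbb E_n[ZW^\top]^{-1}$. Define the decorrelated covariates $\tilde X=X-\Pi Z$.
5. On fold 4, put $r_b=Y-\hat g(X)-b^\top X$. Let $\hat\beta$ minimize $\|b\|_1$ subject to $\|r_b\|_n\le3$ and
$$\mathbb E_n[\tilde Xr_b]=z_1+z_2\quad\text{for some}\quad\|z_1\|_\infty\le C_2\rho_0,\quad\|z_2\|_2\le C_2\Lambda^{-1/2}.$$

The output is $\hat f_j(x)=\hat\beta_jx+\hat g_j(x)$, or zero if a step is undefined.

**Remark 1.** The algorithm uses neither $s$ nor $q$. The slack $z_2$ absorbs the remaining confounding bias. Without it, our analysis would give $s/\Lambda$ instead of $1/\Lambda$ in the loss $L_2$.

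## 4 Nonlinear Confounding via Kernel Decorrelation

Outside the Gaussian model, the nonlinear parts of $f$ can be confounded too. We now ask only that $G$ be close to an additive function with small components. Put $\|w\|_*^2=\sum_j(\|w_j\|^2+|w_j|_\alpha^2)$.

**Condition 3.** Inequality (3) holds for all additive functions, $\|G\|\le1$, and some additive $w$ satisfies $\|G-w\|^2+\|w\|_*^2\le2\kappa/\Lambda$.

Condition 2 implies Condition 3, with $w=\psi^\top(\Psi\Psi^\top)^{-1}\Psi X$. For a nonlinear example, let the $X_j$ be independent given an arbitrary variable $H$, and suppose (3) holds. Let $\chi\in\mathcal S$ satisfy $\|\chi\|_*\le1$ and $\mathbb E[\chi(X_j)\mid H]=\gamma_j^\top m(H)$, where $m(H)$ is isotropic and $\sum_j\gamma_j\gamma_j^\top\succeq\Lambda I$. Then every $G=\psi^\top m(H)$ with $\|\psi\|_2\le1$ qualifies, with $w_j=\gamma_j^\top(\sum_l\gamma_l\gamma_l^\top)^{-1}\psi\,\chi$. Such a confounder need not be visible in $\mathrm{Cov}(X)$.

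**Algorithm 2.** Let $k$ be the reproducing kernel of $(\mathcal S,\|\cdot\|_*)$, and let $\tau=1+p\log^4n/n$.

1. On fold 1, form the matrix $\Gamma_{ii'}=\sum_jk(X_{ij},X_{i'j})$ and set $F=\{I+\Gamma/(n\tau)\}^{-1/2}$.
2. Return $\mathrm{Fit}(Y,F,\mathcal S,\lambda)$ with $\lambda=C_1\rho+\{\eta\min(1,\tau/\Lambda)\}^{1/2}$.

The matrix $F$ is a kernel form of the spline decorrelation operator of He et al. (2022). It can also be read as an additive version of the lava transformation.

## 5 Theoretical Results

All results assume the following relation between the sizes.

**Condition 4.** Both $n$ and $p$ exceed a large constant, $1\le s\le p^{1/3}$, $1\le\Lambda\le p/32$, and $sK\log p\,\log^6n\le n$.

For $p$ polynomial in $n$, the last inequality differs only by logarithms from $s\rho^2\lesssim1$, which is needed even without confounding. It implies $s\eta\le1/\log n$ and $s\rho^2\le2/\log^6n$.

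**Theorem 1.** *There is a constant $C_0$ such that, under Conditions 1, 2 and 4 with $\Lambda\ge C_0(1+\sqrt{p/n})$,*
$$\mathcal R(L_1)\asymp s\rho+\sqrt{\frac s\Lambda},\qquad\mathcal R(L_2)\asymp s\rho^2+\frac1\Lambda,$$
$$\mathcal R(L_f)\asymp sn^{-2\alpha/(2\alpha+1)}+\min\Big\{1,\ \frac{s^2\log p}n+\frac s\Lambda\Big\}.$$
*Algorithm 1 attains all three rates with high probability. The lower bounds hold already for $q=1$, and for every $\Lambda$ allowed by Condition 4.*

As an example, take $\alpha=2$, $p=n^3$ and $\Lambda\asymp p$. The components are estimated at the unconfounded rate $sn^{-4/5}$ for $s$ up to nearly $n^{4/5}$. The function $f$ has this rate only while $s\lesssim n^{1/5}/\log n$, and it cannot be estimated consistently once $s\gtrsim\sqrt{n/\log n}$. Correlation alone does not cause this loss. If $\psi$ is known to be zero, Lemmas S.3–S.5 give $L_f\lesssim s\rho^2$ on the same designs.

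The requirement on $\Lambda$ is nearly necessary.

**Theorem 2.** *Under Conditions 1, 2 and 4 with $\Lambda\le c\sqrt{p/n}/\log^3n$, each of the three minimax risks is at least a positive constant.*

For general confounding, the critical strength moves from $\sqrt{p/n}$ to $p/n$.

**Theorem 3.** *Under Conditions 1, 3 and 4,*
$$s\rho^2+\min\Big\{1,\frac1\Lambda+\frac p{n\Lambda\log^6n}\Big\}\ \lesssim\ \mathcal R(L_2)\ \lesssim\ s\rho^2+\min\Big\{1,\frac1\Lambda+\frac{p\log^4n}{n\Lambda}\Big\}.$$
*Algorithm 2 attains the upper bound.*

Since $\log^4n/n\lesssim\rho^2$, the logarithmic gap disappears for pervasive confounders.

**Corollary 1.** *Under Conditions 1, 3 and 4 with $\Lambda\asymp p$, we have $\mathcal R(L_2)\asymp s\rho^2+1/p$.*

## 6 Discussion

For Gaussian factor confounding, Theorems 1 and 2 give the exact rates above the strength $\sqrt{p/n}$ and rule out consistency slightly below it. We do not know the rate in the window between $\sqrt{p/n}/\log^3n$ and $\sqrt{p/n}$. The proof of Theorem 2 uses about $\log n$ factors, so weaker confounders may be tractable when $q$ is bounded. For general confounding, the logarithmic factors in Theorem 3 and the rate in $L_f$ remain open. We have also assumed known marginal distributions and Gaussian errors throughout.

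## Supplementary Material

Lemma S.1 collects the concentration results that we cite. Lemmas S.2–S.7 serve the upper bounds, and Lemma S.8 serves the lower bounds. The theorems are proved last.

**Lemma S.1.**

*(a) (Srebro et al., 2010, Theorem 1, square loss.) Suppose a class of functions is bounded by $b$ and has empirical Rademacher complexity at most $R$ on every set of $n$ points. With probability at least $1-1/n$, all its members satisfy*
$$\|v\|^2\le2\|v\|_n^2+C(R^2\log^3n+b^2\log n/n).$$

*(b) (Adamczak, 2008, Theorem 4.) Let $\zeta$ take values in a separable Hilbert space with norm $|\cdot|$, and let $\sigma_*^2=\sup_{|u|\le1}\mathbb E\langle\zeta,u\rangle^2$. With probability at least $1-4e^{-t}$,*
$$|\mathbb E_n\zeta-\mathbb E\zeta|\le C\Big\{\sqrt{\mathbb E|\zeta|^2/n}+\sigma_*\sqrt{t/n}+\big\||\zeta|\big\|_{\psi_1}t\log n/n\Big\}.$$

*(c) (Hanson–Wright inequality with a net; Vershynin, 2018, Theorem 6.2.1 and Section 4.4.) Let $\mathbf Z$ be an $a\times b$ standard Gaussian matrix and let $D$ be symmetric. With probability at least $1-2e^{-t}$,*
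$$\|\mathbf Z^\top D\mathbf Z-\mathrm{tr}(D)I_b\|_2\le C\|D\|_2\{\sqrt{a(b+t)}+b+t\}.$$

**Lemma S.2.** *Every $u\in\mathcal S$ satisfies*
$$|u(x)|\le C\sqrt K\{1+\min(x^2,|x|\sqrt{\log n})\}N(u),\qquad|u(x)|\le C(1+|x|)\|u\|_*.$$

**Proof.** Let $Q=\Phi^{-1}$, $x=Q(t)$ and $v=u\circ Q=bQ+h$. By induction, $Q^{(m)}(t)=P_{m-1}(x)/\Phi'(x)^m$ for a polynomial $P_{m-1}$ of degree $m-1$. Mills' ratio then gives
$$|Q^{(m)}(t)|\le Ct^{-m}/\sqrt{\log(1/t)},\qquad0<t\le1/2,\quad 1\le m\le\alpha.$$
Near zero, $Q^{(m)}$ has constant sign and obeys a matching lower bound.

Fix a nonzero smooth $\chi\ge0$ supported in $(1,2)$. Integrating $v^{(\alpha)}(t)\chi(Kt)$ by parts and using Cauchy–Schwarz gives
$$c|b|K^{\alpha-1}/\sqrt{\log K}\le CK^{\alpha-1/2}\|u\|+CK^{-1/2}|u|_\alpha.$$
Hence $|b|\le C\sqrt{K\log K}\,N(u)$.

On an interval $I$ of length $1/K$, the Sobolev inequality reads
$$\sup_I|v|\le C\sqrt K\big(\|v\|_{L_2(I)}+K^{-\alpha}\|v^{(\alpha)}\|_{L_2(I)}\big).$$
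If $I\subset[1/K,1-1/K]$, the bounds on $b$ and $Q^{(\alpha)}$ make the right side at most $C\sqrt KN(u)$.

On $I=(0,1/K]$, split off $v_0=b\{Q-Q(1/K)\}$. The bounds on $b$ and $Q'$ give
$$|v_0(t)|\le C\sqrt KN(u)\min\{\log(1/(Kt)),\,|x|\sqrt{\log K}\}.$$
In particular $\|v_0\|_{L_2(I)}\le CN(u)$. Apply the Sobolev inequality to $v-v_0=h+bQ(1/K)$, and use $\log(1/t)\le C(1+x^2)$. The other tail is symmetric. The second claim follows by replacing $K$ with a large constant. ∎

Lemma S.2 gives $(\mathbb Eu^4)^{1/2}\le CKN(u)^2$ for additive $u$. Let $\xi$ be centered Gaussian with $\|\xi\|\le C$. Splitting at $\xi^2=C'\log n$, for a large $C'$, yields
$$\mathbb E\xi^2u^2\le C\log n\,\|u\|^2+Cn^{-2}N(u)^2.\tag{S.1}$$

Below, $\phi$ is the feature map of $\mathcal S$ under the Hilbert norm $(\|u\|^2+K^{-2\alpha}|u|_\alpha^2)^{1/2}$. This norm is within a factor $\sqrt2$ of $N(u)$, so Lemma S.2 bounds $|\phi(x)|$. The next two lemmas place no restriction on the dependence among the covariates.

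**Lemma S.3.** *With high probability, all additive $u,w$ satisfy*
$$\|u+w\|^2\le C\big\{\|u+w\|_n^2+\eta N(u)^2+(p\log^4n/n)\|w\|_*^2\big\}.$$

**Proof.** Let $\bar u=\sum_ju_j(X_j)1\{X_j^2\le8\log n\}$, and define $\bar w$ likewise. Consider all $\bar u+\bar w$ with
$$N(u)^2\le(K\log p\log^2n)^{-1},\qquad\|w\|_*^2\le(p\log n)^{-1}.$$
By Lemma S.2 this class is bounded by $C$. Its Rademacher complexity is at most $C/\sqrt n$. Indeed, the functions $\bar w$ form a Hilbert ball with bounded kernel. For $\bar u$, the truncated features have norm at most $C\sqrt K\log n$. By bounded differences, the largest of their $p$ Rademacher averages has expected norm at most $C\sqrt K\rho_0\log n$. Lemma S.1(a) and homogeneity prove the claim for $\bar u+\bar w$.

To remove the truncation, put $T_j=X_j^21\{X_j^2>8\log n\}$. Lemma S.2 gives
$$\|u-\bar u\|^2\le CK\log n\,N(u)^2\max_j\mathbb ET_j,\qquad\|w-\bar w\|^2\le C\|w\|_*^2\sum_j\mathbb ET_j,$$
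and the same inequalities for the empirical measure. We have $\mathbb Ee^{T_j/4}\le1+Cn^{-2}$, so $\mathbb ET_j\le Cn^{-2}$. Chernoff's and Markov's inequalities give $\max_j\mathbb E_nT_j\le8\rho_0^2$ and $\sum_j\mathbb E_nT_j\le p/n$ with high probability. All remainders are absorbed. ∎

**Lemma S.4.** *Suppose $(\xi,X_j)$ is centered Gaussian for each $j$, $\|\xi\|\le C$, and $\max_j|\mathbb E\xi X_j|\le a$. With probability at least $1-4p^{-2}$, all additive $u$ satisfy*
$$|(\mathbb E_n-\mathbb E)\xi u|\le C(\rho+a\rho_0\sqrt{\log n})N(u).$$

**Proof.** Apply Lemma S.1(b) to $\zeta=\xi\phi(X_j)$ with $t=3\log p$, and take a union bound over $j$. Lemma S.2 gives $\mathbb E|\zeta|^2\le CK$ and $\||\zeta|\|_{\psi_1}\le C\sqrt{K\log n}$. Since $\mathbb E[\xi^2\mid X_j]\le C+a^2X_j^2$, inequality (S.1) gives $\sigma_*^2\le C(1+a^2\log n)$. The last term in Lemma S.1(b) is at most $C\rho_0\sqrt\eta$. ∎

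**Lemma S.5.** *Let $y=f^*+\xi+\zeta$, where $f^*$ satisfies Condition 1 and has components in $\mathcal V$. Let $\lambda\ge K^{-\alpha}$ and $\eta\|F\zeta\|_n^2\le C\lambda^2$. Suppose that, for some functional $D\ge0$ and all $u$ with components in $\mathcal V$,*
$$|\langle F\xi,Fu\rangle_n|\le\tfrac\lambda2N(u),\qquad\kappa^{-1}\sum_j\|u_j\|^2\le D(u)^2\le C\{\|Fu\|_n^2+\eta N(u)^2\}.$$
*Then $u=\mathrm{Fit}(y,F,\mathcal V,\lambda)-f^*$ satisfies*
$$D(u)^2+\lambda N(u)\le C(\|F\zeta\|_n^2+s\lambda^2).$$

**Proof.** For an active component, the triangle inequality gives
$$N(f_j^*)-N(f_j^*+u_j)\le2\|u_j\|+2K^{-\alpha}-N(u_j).$$
For an inactive one, the left side equals $-N(u_j)$. Put $r^2=\|F\zeta\|_n^2+s\lambda^2$. Comparing objective values and using $\langle F\zeta,Fu\rangle_n\le\|F\zeta\|_n^2+\|Fu\|_n^2/4$, we obtain
$$\tfrac14\|Fu\|_n^2+\tfrac\lambda2N(u)\le2r^2+2\lambda\sqrt{\kappa s}\,D(u).$$
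Therefore
$$D(u)^2\le C\{r^2+rD(u)+\eta r^4/\lambda^2+s\eta D(u)^2\}.$$
Since $\eta r^2\le C\lambda^2$ and $s\eta\le1/\log n$, we get $D(u)\le Cr$, and then $\lambda N(u)\le Cr^2$. ∎

The next two lemmas assume the conditions of Theorem 1. Put
$$\nu(\delta)=\Lambda^{-1/2}\|\delta\|_2+\rho_0\|\delta\|_1.$$

**Lemma S.6.** *With high probability, after invertible linear changes of coordinates, $W=H+A^\top E$ and $Z=H+B^\top E$, where*
$$\|A\|_2,\|B\|_2\le1,\qquad\|A^\top\Omega B\|_2\le\tfrac12,\qquad\|A^\top\Omega B\Psi\|_2\le C\Lambda^{-1/2},$$
*and $\|A^\top\Omega\delta\|_2+\|B^\top\Omega\delta\|_2\le C\nu(\delta)$ for all $\delta\in\mathbb R^p$.*

**Proof.** Write $\Psi=LV^\top$ with $V^\top V=I_q$ and $\|L^{-1}\|_2\le\Lambda^{-1/2}$. Let $P=I-VV^\top$, and let $\mathbf E_i$ hold the values of $E$ on fold $i$. Then
$$\mathbf X_i\mathbf X_i^\top=\mathbf X_iVV^\top\mathbf X_i^\top+\mathbf E_iP\mathbf E_i^\top.$$
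By Lemma S.1(c), the first term has $q$ nonzero eigenvalues, all at least $n\Lambda/2$. The second is within $C(\sqrt{np}+n)\le n\Lambda/10$ of a multiple of $I$. By Weyl's inequality, Step 3 selects exactly $q$ eigenvectors. Every unit vector $y$ in their span has $\|V^\top\mathbf X_i^\top y\|_2^2\ge0.3n\Lambda$.

Thus $M_i=U_i(V^\top\mathbf X_i^\top U_i)^{-1}$ satisfies $\|M_i\|_2\le2/\sqrt{n\Lambda}$. Define
$$A_i=\mathbf X_i^\top M_i=V+P\mathbf E_i^\top M_i,\qquad A=A_1L^{-1},\qquad B=A_2L^{-1}.$$
Then $\Psi A=\Psi B=I$, which gives the stated form of $W$ and $Z$.

Lemma S.1(c), applied conditionally on $\mathbf E_2$ for the last bound, also gives
$$\|\mathbf E_i\|_2\le C(\sqrt n+\sqrt p),\qquad\|\mathbf E_iP\Omega V\|_2\le C\sqrt n,\qquad\|\mathbf E_1P\Omega P\mathbf E_2^\top\|_2\le C(\sqrt{np}+n).$$
For large $C_0$, it follows that $\|A\|_2,\|B\|_2\le1$ and $\|A_1^\top\Omega A_2\|_2\le C$. The latter bound yields $\|A^\top\Omega B\|_2\le C/\Lambda\le1/2$. It also yields the third claim, because $B\Psi=A_2V^\top$.

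Finally, a union bound over supports gives $\|\mathbf E_iP\Omega\delta\|_2\le C\sqrt n\|\delta\|_2$ for all $\lceil n/\log p\rceil$-sparse $\delta$. Split a general $\delta$ into blocks of this size, in decreasing order of magnitude. This gives $\|\mathbf E_iP\Omega\delta\|_2\le C\sqrt n(\|\delta\|_2+\rho_0\|\delta\|_1)$, which implies the last claim. ∎

These changes of coordinates leave $\tilde X$ unchanged, so we adopt them.

**Lemma S.7.** *Write $u=\delta^\top X$ and $\tilde u=\delta^\top\tilde X$, and let $\mathbb E_n$ refer to fold 4. With high probability, $\max_j\|\tilde X_j\|\le C$ and the following hold.*

*(i) For all $\delta$, $|\mathbb E_n\tilde u(G+\varepsilon)|\le C\nu(\delta)$.*

*(ii) If $\|\delta\|_1\le2\sqrt s\|\delta\|_2$, then $\|u\|^2\le2\|u\|_n^2$ and $\mathbb E_n\tilde uu\ge\kappa^{-1}\|\delta\|_2^2-C\nu(\delta)\|u\|$.*

**Proof.** Condition on folds 1 and 2, on the event of Lemma S.6.

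*Population bounds.* Let $J=\mathbb EWZ^\top=I+A^\top\Omega B$, $a=J^{-1}\mathbb EWu$ and $u'=u-a^\top Z$. Then $u'$ is independent of $W$, and $\|a\|_2+\|u'\|\le C\|u\|$. Moreover,
$$u'=(\Psi\delta-a)^\top H+(\delta-Ba)^\top E,\qquad\Psi\delta-a=J^{-1}(A^\top\Omega B\Psi\delta-A^\top\Omega\delta).$$
Thus $\|\Psi\delta-a\|_2\le C\nu(\delta)$. As $\|\Psi\delta\|_2\le\|u\|$, we obtain
$$|\mathbb Eu'(G+\varepsilon)|\le C\nu(\delta),\qquad\mathbb Eu'u\ge\delta^\top\Omega\delta-C\nu(\delta)\|u\|.\tag{S.2}$$

*Sampling error.* Fix $\delta$, a linear form $v$ in $(H,E,\varepsilon)$, and $1\le t\le cn$. We claim that, with probability at least $1-Ce^{-t}$,
$$\|\tilde u\|\le C\|u\|,\qquad|\mathbb E_n\tilde uv-\mathbb Eu'v|\le C\sqrt{t/n}\,\|u\|\|v\|.\tag{S.3}$$
Let $\mathbb E_n'$ refer to fold 3, so that $\tilde u=u'-Z^\top(\mathbb E_n'WZ^\top)^{-1}\mathbb E_n'Wu'$. The case $u'=0$ is trivial, so rescale to $\|u'\|=1$. Write $Z=Z_1+\gamma u'$ with $\gamma=\mathbb EZu'$. Then $\|\gamma\|_2\le C$, and $u'$ is independent of $(W,Z_1)$.

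The matrix $J_1=\mathbb E_n'WZ_1^\top$ has mean $J$. Lemma S.1(c) gives $\|J_1^{-1}\|_2\le4$ and $\|\mathbb E_n'WW^\top\|_2\le C$. Given the sample of $(W,Z_1)$, the vector $z=J_1^{-1}\mathbb E_n'Wu'$ is therefore centered Gaussian with covariance at most $CI/n$. The Sherman–Morrison formula gives
$$\tilde u=u'-\frac{z^\top Z}{1+\gamma^\top z}.$$
With the required probability, $\|z\|_2\le C$, $|\gamma^\top z|\le1/2$ and $|z^\top\mathbb EZv|\le C\sqrt{t/n}\|v\|$. Bernstein's inequality on fold 4 completes the proof of (S.3).

Apply (S.3) to each $u=X_j$, with $v=G+\varepsilon$ and $t=2\log p$. This bounds $\|\tilde X_j\|$. By linearity and (S.2), it also proves (i).

*Uniformity.* Define the bilinear form
$$\mathcal D(\delta,\delta')=\mathbb E_n[\tilde u\,\delta'^\top X]-\mathbb E[u'\,\delta'^\top X].$$
Apply (S.3) with $t=Cm\log p$ on $1/4$-nets for all pairs of supports. Simultaneously for all $m\le4\kappa s+1$ and all $m$-sparse $\delta,\delta'$, we get
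$$|\mathcal D(\delta,\delta')|\le C\rho_0\sqrt m\,\|\delta^\top X\|\,\|\delta'^\top X\|.$$

We extend this bound by Maurey's sampling argument. For $\delta\ne0$ as in (ii), take $m=\lceil\|\delta\|_1^2/\|u\|^2\rceil\le4\kappa s+1$. Sampling $m$ coordinates with probabilities $|\delta_j|/\|\delta\|_1$ gives an $m$-sparse random vector $\delta^\circ$ with mean $\delta$ and
$$\mathbb E\|\delta^{\circ\top}X\|^2\le\|u\|^2+\|\delta\|_1^2/m\le2\|u\|^2.$$
Average over two independent copies and use $\|u\|\le\|\delta\|_1$. This gives $|\mathcal D(\delta,\delta)|\le C\rho_0\|\delta\|_1\|u\|$, which with (S.2) proves the second part of (ii). The same argument for the sample covariance gives $|\|u\|_n^2-\|u\|^2|\le C\rho_0\sqrt s\|u\|^2$, which proves the first part. ∎

In all lower bounds we let $n$ denote the total sample size, which affects only constants. The next construction uses moment matching, a device applied to explained variance by Verzelen and Gassiat (2018); see also Kong and Valiant (2018).

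Let $k=\lceil\log n\rceil$ and $\theta=c_1k^{-3}$ for a small constant $c_1$. For $l=0,\dots,k$, define
$$\theta_l=\theta\{1+k^2\sin^2(l\pi/2k)\},\qquad\omega_l=\prod_{m\ne l}\frac{\theta_m}{\theta_m-\theta_l}.$$
These are Lagrange weights at zero, so $\sum_l\omega_l=1$ and $\sum_l\omega_l\theta_l^j=0$ for $1\le j\le k$. At $t=\theta_l$, the Chebyshev polynomial $T_k\{1-2(t-\theta)/(\theta k^2)\}$ equals $(-1)^l=\mathrm{sign}(\omega_l)$. Hence
$$\sum_l|\omega_l|=T_k(1+2/k^2)\le\cosh2<4.$$
Set $\mu_l^\pm=\frac12\max(\pm\omega_l,0)^{1/2}$. Then $\|\mu^\pm\|_2\le1$ and $\|\mu^+\|_2^2-\|\mu^-\|_2^2=1/4$.

For $d\ge n$, put $\Theta=\mathrm{diag}(\theta_l)$ and $D=\Theta/\sqrt{nd}$. Draw a $d\times(k+1)$ standard Gaussian matrix $O$ with rows $o_j$, conditioned on
$$\|O^\top O-dI\|_2\le d/k,\qquad n\sum_j\|D^{1/2}o_j\|_2^4\le c_1.\tag{S.4}$$
Given $O$ and $\mu\in\{\mu^+,\mu^-\}$, let
$$V\sim\mathcal N(0,1),\qquad\xi\mid V\sim\mathcal N(\mu V,I),\qquad U=OD^{1/2}\xi+E'.$$
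Here $E'$ is independent Gaussian noise with independent coordinates, scaled so that every $U_j$ has variance one.

**Lemma S.8.** *With $O$ integrated out, the laws of $n$ copies of $(V,U)$ under $\mu^+$ and $\mu^-$ are within $1/2$ in total variation.*

**Proof.** *Reduction.* We have $\theta_k\le2c_1/k$ and, before conditioning, $\mathbb E\|D^{1/2}o_j\|_2^4\le3(\mathrm{tr}D)^2$. So (S.4) has probability at least $1-Cc_1-o(1)$. On this event, $0\le1-\mathrm{Var}E_j'\le2\|D^{1/2}o_j\|_2^2$. By Pinsker's inequality, replacing $E'$ by standard noise costs at most $\sqrt{c_1}$. We make this replacement and drop the conditioning. It suffices to bound the resulting distance by $Cc_1+o(1)$.

Stack the observations as $\mathbf V,\Xi,\mathbf U$. The law of $\mathbf V$ does not depend on $\mu$. We condition on it and assume $v=\|\mathbf V\|_2^2\le2n$.

*Tilting the prior.* Put $\bar T=nI+v\mu\mu^\top$ and
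$$B=D^{1/2}(\Xi^\top\Xi-\bar T)D^{1/2},\qquad\Delta=\mathrm{tr}\{B(O^\top O-dI)\},\qquad\mathcal T=\{\|\Xi\|_2\le10\sqrt n\}.$$
The event $\mathcal T$ has high probability, and $\|B\|_2\le1/4$ on it. There, Jensen's inequality and the chi-squared moment generating function give
$$\mathbb E_O(e^{\Delta/2}-1)^2\le\mathbb E_Oe^\Delta-1\le e^{2d\|B\|_F^2}-1\le e^{Cc_1^2\zeta}-1,$$
where $\zeta=1_{\mathcal T}\|\Xi^\top\Xi-\bar T\|_2^2/(nk)$. Lemma S.1(c), a Gaussian tail bound for the cross terms, and the truncation give $\|\zeta\|_{\psi_1}\le C$. Consequently
$$\mathbb E|1_{\mathcal T}e^{\Delta/2}-1|\le Cc_1+o(1).$$
Multiply the joint density by $1_{\mathcal T}e^{\Delta/2}$ and integrate out $(\Xi,O)$. The resulting functions $\tilde p_\pm(\mathbf U)$ are within $Cc_1+o(1)$ of the true densities in integral norm.

*A Gaussian integral.* The factor $e^{\Delta/2}$ cancels the quartic term in the log density. Up to a constant, the exponent becomes
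$$-\tfrac12\|\mathbf U\|_F^2+\mathrm{tr}(D^{1/2}\Xi^\top\mathbf UO)+\mathbf V^\top\Xi\mu-\tfrac12\mathrm{tr}\{(I+dD)\Xi^\top\Xi\}-\tfrac12\mathrm{tr}\{(I+D^{1/2}\bar TD^{1/2})O^\top O\}.$$
Integrate out $O$, and pass to an eigenbasis of $\mathbf U\mathbf U^\top$ with eigenvalues $g_i$. In this basis the integrand is proportional to
$$e^{-\|\mathbf U\|_F^2/2}\prod_{i=1}^n\exp\big(V_i\mu^\top\xi_i-\tfrac12\xi_i^\top J_i\xi_i\big),\qquad J_i=I+dD-g_i(D^{-1}+\bar T)^{-1}.\tag{S.5}$$

Let $x_i=(g_i-d)/\sqrt{nd}$ and $\mathcal E=\{\max_i|x_i|\le C\}$. Under the true law and given $\Xi\in\mathcal T$, the columns of $\mathbf U$ are independent $\mathcal N(0,I+\Xi D\Xi^\top)$ vectors, with $\|\Xi D\Xi^\top\|_2\le\sqrt{n/d}$. So $\mathcal E$ has high probability by Lemma S.1(c).

Put $h=\Theta(I+\sqrt{n/d}\,\Theta)^{-1}$. The Sherman–Morrison formula gives
$$J_i=R_i^{-1}+\gamma_ih\mu\mu^\top h,\qquad R_i^{-1}=I+(\Theta-x_iI)h,\qquad\gamma_i=\frac{g_iv/(nd)}{1+v\mu^\top h\mu/\sqrt{nd}}.$$
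On $\mathcal E$ we have $0\le\gamma_i\le C$ and $J_i\succeq I/2$. After normalization, (S.5) gives $\Xi$ independent Gaussian rows with covariance at most $2I$. Its mean has Frobenius norm at most $2\sqrt{2n}$. Removing $1_{\mathcal T}$ therefore changes the integral by a factor $1+o(1)$, uniformly on $\mathcal E$.

*Comparing the two integrals.* The untruncated integral is proportional to
$$e^{-\|\mathbf U\|_F^2/2}\prod_i(\det J_i)^{-1/2}\exp(V_i^2\mu^\top J_i^{-1}\mu/2).$$
With $m_j=\mu^\top h^jR_i\mu$, we have
$$\det J_i=\frac{1+\gamma_im_2}{\det R_i},\qquad\mu^\top J_i^{-1}\mu=m_0-\frac{\gamma_im_1^2}{1+\gamma_im_2}.$$
Each of $\mu^\top h\mu$, $m_0-\|\mu\|_2^2$, $m_1$ and $m_2$ has the form $\sum_l\mu_l^2\chi(\theta_l)$. In each case $\chi(0)=0$, and $\chi$ is analytic and bounded on a disc of constant radius. The first $k$ moments match, so the values under $\mu^+$ and $\mu^-$ differ by at most $C(C\theta_k)^k\le n^{-2}$. The remaining term $\sum_iV_i^2\|\mu\|_2^2=v\|\mu\|_2^2$ does not depend on $\mathbf U$.

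Hence $\tilde p_+=a(1+o(1))\tilde p_-$ on $\mathcal E$, for a number $a$ that does not depend on $\mathbf U$. Integrating over $\mathcal E$ gives $|a-1|\le Cc_1+o(1)$, and the claim follows. ∎

**Proof of Theorem 1.** *Upper bounds.* All statements below hold with high probability. Apply Lemma S.5 to Step 1, with $\xi=0$, $\zeta=G+\varepsilon$ and $D(u)=\|u\|$. Its hypotheses follow from (3) and Lemma S.3. We obtain
$$\|\tilde f-f\|\le C,\qquad N(\tilde f-f)\le C/\sqrt\eta.$$

The response in Step 2 is $g+\xi$, where $\xi=(\beta-\tilde\beta)^\top X+G+\varepsilon$. Given fold 1, $\xi$ is jointly Gaussian with $X$. Linear and nonlinear parts are orthogonal, so $\|\xi\|\le C$ and $\mathbb E\xi X_j=\mathbb E(Y-\tilde f)X_j$.

Optimality in Step 1 gives $|\mathbb E_n(Y-\tilde f)X_j|\le\sqrt\eta$. Apply Lemma S.4 on fold 1 to the multipliers $G+\varepsilon,X_1,\dots,X_p$. Since $\rho^2/\eta\le2/\log^5n$,
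$$\max_j|\mathbb E\xi X_j|\le\sqrt\eta+C\rho\sqrt{\log n}\,(1+\eta^{-1/2})\le C/\sqrt{\log n}.$$
On fold 2, Lemma S.4 now gives $|\mathbb E_n\xi u|\le C\rho N(u)$ for all $u$ with components in $\mathcal S_0$, because $\mathbb E\xi u=0$. Lemma S.5 with $\zeta=0$ yields
$$\|\hat g-g\|^2\le Cs\rho^2,\qquad N(\hat g-g)\le Cs\rho.\tag{S.6}$$

Given folds 1–3, the variable $\tilde X_j(g-\hat g)$ is centered. Its variance is at most $C$ by (S.1) and (S.6). Its $\psi_1$ norm is at most $Cs\rho\sqrt{K\log n}$ by Lemma S.2. Lemma S.1(b) and Condition 4 give, on fold 4,
$$\|\mathbb E_n\tilde X(g-\hat g)\|_\infty\le C\rho_0.$$
Also $\|g-\hat g\|_n\le1$ by Markov's inequality, and $\|G+\varepsilon\|_n\le2$.

The set of sums $z_1+z_2$ allowed in Step 5 has support function $C_2\nu$. The preceding bounds and Lemma S.7(i) therefore show that $\beta$ is feasible. Thus $\delta=\hat\beta-\beta$ satisfies $\|\delta\|_1\le2\sqrt s\|\delta\|_2$. Feasibility of both vectors gives $\|u\|_n\le6$ and $\mathbb E_n\tilde uu\le2C_2\nu(\delta)$, where $u=\delta^\top X$. Lemma S.7(ii) gives $\|u\|\le9$ and then $\|\delta\|_2^2\le C\nu(\delta)$. Hence
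$$\|\delta\|_2^2\le C(s\rho_0^2+1/\Lambda),\qquad\|u\|^2\le\min(81,\|\delta\|_1^2)\le C\min(1,s^2\rho_0^2+s/\Lambda).$$
Together with (S.6) and (3), these inequalities prove all three upper bounds.

*Lower bounds.* We use three constructions, each with $q=1$.

(a) *The terms $s\rho$ and $s\rho^2$.* Give the last $\lfloor p/2\rfloor$ covariates loading $1/2$ and the others loading zero. Take $\Omega$ diagonal, $\psi=0$ and $\sigma=1$. On the independent covariates, consider the families
$$f=\frac c{\sqrt n}\sum_{j\le s}\sum_{1\le m\le K}a_{jm}\cos\{2\pi m\Phi(X_j)\},\quad a_{jm}\in\{0,1\},\qquad\text{and}\qquad f=c\rho_0\sum_{j\in S}X_j,\quad|S|=s.$$
Both satisfy Condition 1. Varshamov–Gilbert packings have log cardinalities of order $sK$ and $s\log p$. Their squared separations have order $c^2sK/n$ and $c^2s\rho_0^2$, in both $L_2$ and $L_f$. Since $\sum_j\|u_j\|\ge\sum_j\|u_j\|^2/\max_j\|u_j\|$, the separations in $L_1$ have order $cs\sqrt{K/n}$ and $cs\rho_0$. The Kullback–Leibler divergences equal $n\|f-f'\|^2/2$. Fano's inequality with small $c$ gives the claim (Tsybakov, 2009, Chapter 2).

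(b) *The terms containing $\Lambda$.* Define loadings $w_j=\frac12\min(1,\sqrt{\Lambda/s})$ for $j\le s$ and $w_j=\sqrt{4\Lambda/(p-s)}$ otherwise. Then $w_j\le1/2$ and $4\Lambda\le\|w\|_2^2\le5\Lambda$. Put $\Omega=\mathrm{diag}(1-w_j^2)$ and $b_j=c(s\Lambda)^{-1/2}1\{j\le s\}$.

The first model has loadings $w$, covariance $\Omega$, and
$$f=b^\top X,\qquad\psi=\tfrac12-w^\top b,\qquad\sigma^2=1-b^\top\Omega b.$$
The second has $f=0$, $\psi=1/2$, $\sigma=1$, and
$$w'=w+2\Omega b,\qquad\Omega'=\Omega+ww^\top-w'w'^\top.$$
Since $\|\Omega'-\Omega\|_2\le Cc$, both models satisfy Condition 2 for small $c$. They have the same $\mathrm{Cov}(X)$. In both, $\mathrm{Cov}(X,Y)=w/2+\Omega b$ and $\mathrm{Var}Y=5/4$. The data therefore have the same law. On the other hand,
$$\|b\|_1=c\sqrt{s/\Lambda},\qquad\|b\|_2^2=c^2/\Lambda,\qquad\|b^\top X\|^2\ge(w^\top b)^2=\tfrac{c^2}4\min(1,s/\Lambda).$$

(c) *The term $\min(1,s^2\rho_0^2)$.* We adapt the mixture bound for sparse linear functionals (Collier et al., 2017). Let $X_j=H/2+E_j$ with $\Omega=3I/4$, and reveal $H$. Under the null, $f=0$, $\psi=0$ and $\sigma=1$. Under the alternative, $S$ is a uniformly random set of size $s$, $t=c\min(\rho_0,1/s)$, and
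$$f=t\sum_{j\in S}X_j,\qquad\psi=-ts/2,\qquad\sigma^2=1-3st^2/4.$$
Then $Y=t\sum_{j\in S}E_j+\varepsilon$. By Mehler's formula, the likelihood ratios satisfy
$$\mathbb E_0\mathcal L_S\mathcal L_{S'}=(1-3t^2|S\cap S'|/4)^{-n}\le\exp(2nt^2|S\cap S'|).$$
Compare the hypergeometric overlap with a binomial variable. The average of the right side is then at most $\exp(s^2p^{-1}e^{2nt^2})=1+o(1)$. So the null and the mixture are $o(1)$ apart in total variation, while $\|f\|^2\ge t^2s^2/4$ under every alternative. Le Cam's lemma completes the proof. ∎

**Proof of Theorem 2.** Use Lemma S.8 with $d=p-1$. The assumption on $\Lambda\ge1$ ensures $d\ge n$. Let $Y_0$ be an independent standard normal variable and put $X_1=(\sqrt3V+Y_0)/2$. For either $H=\xi$ or $H=U$, Gaussian regression gives
$$Y_0=\beta X_1-\beta\,\mathbb E[X_1\mid H]+\varepsilon,\qquad\beta=\frac2{1+3\mathrm{Var}(V\mid H)}.\tag{S.7}$$
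Here $\varepsilon$ is independent of $(X_1,H,U)$ and has variance at most one. In both cases $\mathrm{Var}(V\mid H)\ge1/2$, so $\beta\le1$.

Take $Y=Y_0$, $X=(X_1,U)$ and $H=(I+\mu\mu^\top)^{-1/2}\xi$. This is a factor model with $f=\beta X_1$, $q=k+1$ and $\|\psi\|_2\le1$. The matrix $\Omega$ is diagonal with entries in $[1/4,1]$. By (S.4), the factor strength is at least $\theta\sqrt{d/n}/2\ge\Lambda$.

Since $\mathrm{Var}(V\mid H)=1/(1+\|\mu\|_2^2)$, the values of $\beta$ under $\mu^+$ and $\mu^-$ differ by a constant. The data are a fixed function of the samples of $(V,U)$ and independent noise. Lemma S.8 and Le Cam's lemma give $\mathcal R(L_2)\ge c$. Finally, $L_1^2\ge L_2$, and $\kappa L_f\ge L_2$ by (3). ∎

**Proof of Theorem 3.** *Upper bound.* Kernel ridge regression gives the identity
$$\|Fy\|_n^2=\min_{w\text{ additive}}\{\|y-w\|_n^2+\tau\|w\|_*^2\}.\tag{S.8}$$
By (3) and Lemma S.3, all additive $u,w$ satisfy
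$$\sum_j\|u_j\|^2\le2\kappa\|u-w\|^2+2\|w\|_*^2\le C\{\|u-w\|_n^2+\tau\|w\|_*^2+\eta N(u)^2\}.$$
Minimizing over $w$ verifies the norm condition of Lemma S.5, with $D(u)^2=\sum_j\|u_j\|^2$.

Given the design, $F^2\varepsilon$ is Gaussian with covariance at most $I$. Anderson's inequality and Lemma S.4 with $a=0$ give $|\langle F\varepsilon,Fu\rangle_n|\le C\rho N(u)$ for all additive $u$, with high probability.

Condition 3 and (S.8) give $\mathbb E\|FG\|_n^2\le\min(1,2\kappa\tau/\Lambda)$. By Markov's inequality, $\|FG\|_n^2\le C\min(1,\tau/\Lambda)$ with probability at least $0.95$. Apply Lemma S.5 with $\xi=\varepsilon$ and $\zeta=G$. Since $s\eta\le1$, it gives $L_2\le C\{s\rho^2+\min(1,\tau/\Lambda)\}$.

*Lower bound.* Condition 2 implies Condition 3, so Theorem 1 supplies the bound $s\rho^2+1/\Lambda$. For the last term, let
$$d=\lceil n/\theta^2\rceil\asymp n\log^6n,\qquad m=\lfloor(p-1)/d\rfloor.$$
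If $m=0$, that term is at most $C/\Lambda$ and we are done.

Otherwise use (S.7) with hidden confounder $H=U$ and response $Y=tY_0$, where $t^2=c\min(1,m/\Lambda)$. Besides $X_1$, observe $m$ noisy copies of each $U_j$. Each copy is $(U_j+e)/\sqrt2$ with a fresh standard normal $e$. Fill the remaining coordinates with independent standard normals. Then $X$ is Gaussian with $\mathrm{Cov}(X)\succeq I/4$, so (3) holds.

We have $f=t\beta X_1$ and $G=b^\top U$ with $\|G\|\le t$. Since $\mathrm{Cov}(U)\succeq I/2$, we get $\|b\|_2^2\le2t^2$. Replace each $U_j$ in $G$ by $\sqrt2$ times the mean of its copies. This gives an additive $w$ with $\|G-w\|^2+\|w\|_*^2\le6t^2/m$. Condition 3 therefore holds for small $c$.

It remains to separate the two values of $\beta$. Put $\lambda_l=\theta_l\sqrt{d/n}$, so that $\lambda_l\ge1+l^2$. Let $T=D^{1/2}O^\top\mathrm{Cov}(E')^{-1}OD^{1/2}$. By (S.4), $T$ lies between $(1\pm o(1))\mathrm{diag}(\lambda_l)$ in the semidefinite order. Hence, uniformly in $O$,
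$$\mathrm{Var}(V\mid U)^{-1}=1+\mu^\top\{I-(I+T)^{-1}\}\mu=1+\sum_l\mu_l^2\frac{\lambda_l}{1+\lambda_l}+o(1).$$
The interpolation error formula for $1/(1+x)$ at zero gives
$$\sum_l\omega_l\frac{\lambda_l}{1+\lambda_l}=\prod_l\frac{\lambda_l}{1+\lambda_l}\ge\exp\Big(-\sum_{l\ge0}\frac1{1+l^2}\Big)\ge e^{-3}.$$
So the values of $\beta$ under $\mu^+$ and $\mu^-$ are separated by a constant. The data are again a fixed function of the samples of $(V,U)$ and independent noise. Lemma S.8 and Le Cam's lemma give $\mathcal R(L_2)\ge ct^2$, as required. ∎
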